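# Semismoothness of projections and vector-valued functions associated with symmetric cones of arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hilbert space; Self-dual cone; Semismoothness; Norm gap; Complementarity problem

**Abstract.** Let $\mathbb K$ be a self-dual, facially homogeneous cone in a Hilbert space, possibly of infinite rank and with empty interior. We show that the metric projection onto $\mathbb K$ is directionally differentiable. Moreover, it is semismooth at every point, uniformly along a bounded set of directions, if and only if that set is almost order bounded. For a von Neumann algebra with a finite trace and $q<p$, a Lipschitz function $f:\mathbb R\to\mathbb R$ induces an everywhere s-semismooth mapping from $L^p$ to $L^q$ exactly when $f$ is everywhere s-semismooth. Finally, the semismooth Newton method for a complementarity problem over $\mathbb K$ with $C^1$ data converges locally superlinearly if the derivative at the solution is coercive and is a compact, or merely semicompact, perturbation of a positive multiple of the identity. These results need neither strict complementarity nor a spectral gap.

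## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $\mathbb K\subseteq\mathcal H$ is a self-dual cone:

$$\mathbb K=\{x\in\mathcal H\mid\langle x,y\rangle\ge0\ \ \forall y\in\mathbb K\}.$$

We write $x\succeq y$ for $x-y\in\mathbb K$ and put $[-a,a]:=\{k\mid a\succeq\pm k\}$. For $a\in\mathbb K$, consider the faces

$$a^\perp:=\{b\in\mathbb K\mid\langle a,b\rangle=0\},\qquad a^{\perp\perp}:=\{c\in\mathbb K\mid\langle b,c\rangle=0\ \ \forall b\in a^\perp\},$$

and let $Q_a$ and $P_a$, respectively, be the orthogonal projections onto their closed linear spans. We call $\mathbb K$ *symmetric* if

$$e^{t(P_a-Q_a)}\mathbb K\subseteq\mathbb K\qquad\forall a\in\mathbb K,\ t\in\mathbb R.\tag{1}$$

This is the facial homogeneity of Connes [2], required here only for the faces above. It does not presuppose an interior point.

The cone of squares of a Euclidean Jordan algebra satisfies (1). So does the infinite-dimensional second-order cone, for which the nonscalar operators in (1) are Lorentz boosts. Another example is the positive cone in the self-adjoint part of $L^2(\mathcal M,\tau)$, where $\mathcal M$ is a von Neumann algebra with a faithful normal semifinite trace. Indeed, if $s$ is the support of $a$, then $P_az=szs$ and $Q_az=(1-s)z(1-s)$, and the operator in (1) is $z\mapsto e^{t(s-1/2)}ze^{t(s-1/2)}$. This covers $L^2_+(\Omega)$, positive semidefinite matrix fields, and positive Hilbert–Schmidt operators. The natural cones of all von Neumann algebras and JBW-algebras are also symmetric [2–4].

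Our motivation is the complementarity problem $\mathrm{CP}(\mathbb K,T)$:

$$x\in\mathbb K,\qquad T(x)\in\mathbb K,\qquad\langle x,T(x)\rangle=0.\tag{2}$$

If $\Pi$ denotes the metric projection onto $\mathbb K$ and $\alpha>0$, then (2) is equivalent to $x=\Pi(x-\alpha T(x))$. Fast convergence of Newton's method for this equation rests on semismoothness of $\Pi$ [5,6].

In finite dimensions, semismoothness of $\Pi$ and of more general spectrally defined functions is known for the semidefinite cone [7,8], the second-order cone [9], and all Euclidean Jordan algebras [10]. Yang, Chang and Chen [1] carried this analysis to the infinite-dimensional second-order cone, with a view to extending the finite-dimensional solution methods. That cone still has rank two. For the commutative cone $L^2_+(\Omega)$ with $\Omega$ of finite measure, Hintermüller, Ito and Kunisch [11] and Ulbrich [12] proved semismoothness with a *norm gap*, that is, from $L^p$ to $L^q$ for $p>q$. Scalar obstacle problems are treated in [13]. For functions of operators in noncommutative $L^p$-spaces, Lipschitz continuity is known for Lipschitz $f$ [14], and Gâteaux differentiability for continuously differentiable Lipschitz $f$ [15]. We know of no corresponding semismoothness theorem for the projection onto a cone such as that of positive Hilbert–Schmidt operators. The matrix proofs use the distance from zero to the rest of the spectrum, and the function-space proofs use pointwise arguments. Neither is available for such a cone.

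We settle the question for every symmetric cone. A set $\mathcal B\subseteq\mathcal H$ is *almost order bounded* if for each $\varepsilon>0$ there is $a\in\mathbb K$ with

$$\mathcal B\subseteq[-a,a]+\varepsilon\mathbb B.$$

Our main result, Theorem 4.1, states that **$\Pi$ is semismooth at every point, uniformly along a bounded set $\mathcal B$ of directions, if and only if $\mathcal B$ is almost order bounded.** Compactness, the norm gap and the existence of an interior point are three ways of meeting this one condition. The proof uses no spectral decomposition of the elements of $\mathcal H$. It obtains the Newton derivative, and a remainder estimate with an absolute constant, from the automorphisms in (1).

In Section 5 we treat general scalar functions $f$ on von Neumann algebras with a finite trace. Under a power bound on the spectral distribution near zero, we also find the sharp, dimension-free order of semismoothness of $\Pi$, apart from one borderline exponent. Section 6 applies the results to (2).

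## 2. Preliminaries

From now on $\mathbb K$ is symmetric. By Moreau's theorem, each $x$ has a unique decomposition $x=x_+-x_-$ with $x_\pm\in\mathbb K$ and $\langle x_+,x_-\rangle=0$, and $x_\pm=\Pi(\pm x)$. Put $|x|:=x_++x_-$. Then $\||x|\|=\|x\|$, and the mappings $x\mapsto x_\pm$ and $x\mapsto|x|$ are nonexpansive.

Let $\mathcal D$ be the set of bounded linear operators $D$ with $e^{tD}\mathbb K\subseteq\mathbb K$ for all $t\in\mathbb R$. By the Lie product formulas, $\mathcal D$ is a closed linear space that is stable under commutators. By self-duality it is stable under adjoints. Let $\mathcal S$ be its self-adjoint part. For $a\in\mathbb K$ and $z\in\mathcal H$, the operators

$$D_a:=\tfrac12(I+P_a-Q_a),\qquad\sigma_z:=D_{z_+}-D_{z_-}$$

belong to $\mathcal S$. We have $\frac12(I-Q_a)\le D_a\le I-Q_a$ and $D_aa=a$, and $D_a$ vanishes on $a^\perp$. Consequently,

$$\|\sigma_z\|\le1,\qquad\sigma_zz_\pm=\pm z_\pm,\qquad\sigma_zz=|z|,\qquad\sigma_z=0\ \text{ on }|z|^\perp.\tag{3}$$

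The next three lemmas belong to the theory developed in [2–4]. We include proofs so that nothing beyond (1) is needed.

**Lemma 2.1.** *Let $a\in\mathbb K$.*

(a) *If $b\in a^\perp$ and $D\in\mathcal D$, then $\langle Da,b\rangle=0$ and $\langle D^2a,b\rangle\ge0$.*

(b) *$P_a$ and $Q_a$ map $\mathbb K$ into $\mathbb K$.*

(c) *If $k\in[-a,a]$, then $\|k\|\le\|a\|$. Moreover, $|\langle k,Az\rangle|\le\langle a,A|z|\rangle$ for every $z$ and every linear $A$ with $A\mathbb K\subseteq\mathbb K$.*

**Proof.** (a) The function $t\mapsto\langle e^{tD}a,b\rangle$ is nonnegative and vanishes at $0$.

(b) These projections are the limits of $e^{-t}e^{\pm t(P_a-Q_a)}$ as $t\to\infty$.

(c) Use $\langle a-k,a+k\rangle\ge0$ and $|\langle k,Az_\pm\rangle|\le\langle a,Az_\pm\rangle$. □

**Lemma 2.2.** *For $a\in\mathbb K$, the space $\mathcal Sa$ is dense in $\ker Q_a$, and $\operatorname{ran}Q_a=\{z\mid z_\pm\in a^\perp\}$.*

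**Proof.** If $z_\pm\in a^\perp$, then $z\in\operatorname{ran}Q_a$. If $z\in\operatorname{ran}Q_a$, then $z\perp\mathcal Sa$ by Lemma 2.1(a). If $z\perp\mathcal Sa$, then $0=\langle\sigma_za,z\rangle=\langle a,|z|\rangle$, so $z_\pm\in a^\perp$. The three conditions are therefore equivalent. □

**Lemma 2.3.** *If $a,b,c\in\mathbb K$ are mutually orthogonal, then $Q_aQ_b=Q_bQ_a=Q_{a+b}$ and*

$$(I-Q_a)(I-Q_b)(I-Q_c)=0.$$

**Proof.** The self-adjoint operator $e^{tD_a}$ preserves $\mathbb K$ and fixes $b$. Hence it preserves $b^\perp$ and $b^{\perp\perp}$, and commutes with $Q_b$ and $P_b$. The same holds for the other pairs, so $D_a,D_b,D_c$ and their spectral projections all commute. Lemma 2.2 now gives $Q_aQ_b=Q_{a+b}$.

The operator $D:=D_a+D_b+D_c\in\mathcal S$ has finite spectrum. Let $\lambda$ be its largest eigenvalue. The corresponding spectral projection $\lim_{t\to\infty}e^{t(D-\lambda I)}$ preserves $\mathbb K$. Since $\mathcal H=\mathbb K-\mathbb K$, there is $0\ne k\in\mathbb K$ with $Dk=\lambda k$. If $\lambda>1$, then $k$ is orthogonal to $a,b,c$, which are fixed by $D$. This gives $Dk=0$, a contradiction. Thus $D\le I$. On the range of $(I-Q_a)(I-Q_b)(I-Q_c)$ we have $D\ge\frac32I$, so this range is zero. □

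We use the following notions from [6], with the terminology of [1].

**Definition 2.1.** Let $F:X\to Y$ be a locally Lipschitz mapping between Banach spaces.

(a) $F$ is *B-differentiable* at $x$ if the directional derivative $\delta^+F(x;h)$ exists for all $h$ and $F(x+h)-F(x)-\delta^+F(x;h)=o(\|h\|)$.

(b) A locally bounded mapping $F^\circ:U\to L(X,Y)$ is a *slanting function* for $F$ in the open set $U$ if $F(x+h)-F(x)-F^\circ(x+h)h=o(\|h\|)$ at every $x\in U$. The set of limits of $F^\circ(x_n)$ along sequences $x_n\to x$ is denoted by $\partial_SF(x)$.

(c) $F$ is *s-semismooth* at $x$ if it has a slanting function in a neighborhood of $x$ such that $\lim_{t\downarrow0}F^\circ(x+th)h$ exists for all $h$, this limit equals $F^\circ(x+h)h+o(\|h\|)$, and $F^\circ(x+h)h-Vh=o(\|h\|)$ for all $V\in\partial_SF(x+h)$.

**Lemma 2.4.** *$F$ is s-semismooth at $x$ if and only if it is B-differentiable at $x$ and has a slanting function in a neighborhood of $x$.*

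**Proof.** Suppose $F^\circ$ is a slanting function near $x$. Then $F^\circ(x+th)h=(F(x+th)-F(x))/t+o(1)$, so the first two requirements in (c) amount to B-differentiability. The third holds automatically: for small $h$, let $x_n\to x+h$ in $\|F(x_n)-F(x)-F^\circ(x_n)(x_n-x)\|\le\varepsilon\|x_n-x\|$. □

## 3. Differential properties of $\Pi$

In this section we construct the generalized derivative of $\Pi$ and compute its directional derivative. Write $E_x:=Q_{|x|}$. The pair $(x_+,x_-)$ is called strictly complementary if $E_x=0$, which we never assume.

**Proposition 3.1.** *For each $x\in\mathcal H$ there is a unique bounded linear operator $V(x)$ with*

$$V(x)\gamma|x|=\gamma x_+\quad\forall\gamma\in\mathcal S,\qquad V(x)E_x=0.\tag{4}$$

*It is self-adjoint and satisfies $0\le V(x)\le I$. For every skew-adjoint $d\in\mathcal D$,*

$$dx\in\ker E_x\qquad\text{and}\qquad V(x)dx=dx_+.\tag{5}$$

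**Proof.** By Lemma 2.1(a), $\langle\gamma x_+,\gamma x_-\rangle\ge0$. Hence

$$\|\gamma x_\pm\|^2\le\langle\gamma x_\pm,\gamma|x|\rangle,\qquad\|\gamma x_\pm\|\le\|\gamma|x|\|.\tag{6}$$

Together with Lemma 2.2, this shows that (4) defines a unique contraction. Lemma 2.1(a) also gives $Dx_\pm\in\ker E_x$ for all $D\in\mathcal D$, so the range of $V(x)$ lies in $\ker E_x$. For $\gamma,\gamma'\in\mathcal S$,

$$\langle\gamma x_+,\gamma'|x|\rangle-\langle\gamma|x|,\gamma'x_+\rangle=\langle[\gamma',\gamma]x_+,x_-\rangle=0.$$

Thus $V(x)$ is self-adjoint, and it is nonnegative by (6). Finally,

$$\langle dx_+-V(x)dx,\gamma|x|\rangle=\langle dx_+,\gamma|x|\rangle-\langle dx,\gamma x_+\rangle=\langle[\gamma,d]x_+,x_-\rangle=0,$$

which proves (5) by Lemma 2.2. □

Define

$$\mathcal V(x):=\{W=W^*\mid0\le W\le I,\ W=V(x)\text{ on }\ker E_x\}.$$

Every $W\in\mathcal V(x)$ satisfies $W\gamma|x|=\gamma x_+$ and $Wdx=dx_+$. If $y_n\to x$ and $W_n\in\mathcal V(y_n)$, then $W_n\gamma|x|=\gamma(y_n)_++W_n\gamma(|x|-|y_n|)\to\gamma x_+$. By density,

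$$W_nz\to V(x)z\qquad\forall z\in\ker E_x.\tag{7}$$

All our remainders will be measured by

$$\omega_x(h):=\inf\Big\{\big\|(I-E_x)h-\gamma|x|\big\|+\|\gamma\|\,\|h\|\ \Big|\ \gamma\in\mathcal S,\ \|\gamma\|\le1\Big\}.\tag{8}$$

This function is $2$-Lipschitz in $h$. By Lemma 2.2, $\omega_x(th)=o(t)$ as $t\downarrow0$ for each fixed $h$.

**Proposition 3.2.** *The projection $\Pi$ is directionally differentiable at every $x\in\mathcal H$, with*

$$\delta^+\Pi(x;h)=V(x)h+(E_xh)_+.\tag{9}$$

*Moreover, $\|\Pi(x+h)-\Pi(x)-\delta^+\Pi(x;h)\|\le11\,\omega_x(h)$ for all $h\in\mathcal H$.*

**Proof.** Fix $\gamma\in\mathcal S$ with $\|\gamma\|\le1$ and put

$$y:=x+h,\qquad k:=E_xh,\qquad r:=h-k-\gamma|x|,\qquad\eta:=\|r\|+\|\gamma\|\,\|h\|.\tag{10}$$

By Lemma 2.2, $k_\pm\in|x|^\perp$. Hence

$$a:=e^\gamma(x_++k_+),\qquad b:=e^{-\gamma}(x_-+k_-)$$

are orthogonal elements of $\mathbb K$, so they are the positive and negative parts of $a-b$. Write

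$$a=x_++\gamma x_++k_++\rho_1,\qquad b=x_--\gamma x_-+k_-+\rho_2.$$

For $|t|\le1$ we have $|e^t-1-t|\le t^2$ and $|e^t-1|\le2|t|$. By (6), $\|\gamma x_\pm\|\le\|h\|+\|r\|$. Therefore

$$\|\rho_i\|\le\|\gamma\|(\|h\|+\|r\|)+2\|\gamma\|\,\|h\|\le3\eta.$$

Since $a-b=y-r+\rho_1-\rho_2$, nonexpansiveness gives $\|y_+-a\|\le7\eta$ and $\|y_--b\|\le7\eta$. Thus

$$y_+-x_+=\gamma x_++k_++r_1,\qquad y_--x_-=-\gamma x_-+k_-+r_2,\qquad\|r_i\|\le10\eta.\tag{11}$$

As $V(x)h=\gamma x_++V(x)r$, we obtain $\|y_+-x_+-V(x)h-k_+\|\le11\eta$. Taking the infimum over $\gamma$ and using $\omega_x(th)=o(t)$ proves both assertions. □

## 4. *S*-semismooth properties of $\Pi$

We first show that $\omega_x$ also controls the Newton remainder, in which the derivative is taken at the perturbed point.

**Proposition 4.1.** *For all $x,h\in\mathcal H$ and all $W\in\mathcal V(x+h)$,*

$$\|\Pi(x+h)-\Pi(x)-Wh\|\le46\,\omega_x(h).\tag{12}$$

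**Proof.** Keep the notation (10)–(11), and put $u:=y_+-x_+$, $\sigma:=\sigma_k$ and $d:=[\sigma,\gamma]$. Then $d\in\mathcal D$ is skew-adjoint and $\|d\|\le2\|\gamma\|$. Since $x_\pm\in|k|^\perp$, (3) gives $\sigma x_\pm=0$, and hence $dx_\pm=\sigma\gamma x_\pm$. Applying $\sigma$ to (11) yields

$$\sigma y_+=dx_++k_++\sigma r_1,\qquad\sigma|y|=dx+k+\sigma(r_1+r_2).\tag{13}$$

Consider $\tilde h:=(\gamma+\sigma)|y|-dy$. By (4) and (5) at the point $y$, we know its image exactly:

$$W\tilde h=(\gamma+\sigma-d)y_+.$$

From (10), (11) and (13),

$$\begin{aligned}h-\tilde h&=r+\gamma(|x|-|y|)+dh-\sigma(r_1+r_2),\\ W\tilde h-u&=(\gamma-d)u+(\sigma-I)r_1.\end{aligned}$$

Each right-hand side has norm at most $23\eta$. Since $\|W\|\le1$, it follows that $\|u-Wh\|\le46\eta$. Now take the infimum over $\gamma$. □

If $\mathcal S|x|$ is closed, the open mapping theorem gives $\omega_x(h)=O(\|h\|^2)$. In finite dimensions this always applies, and $\mathcal V(y)$ contains the Clarke generalized Jacobian by (7) and (9). So Propositions 3.2 and 4.1 contain the strong semismoothness of $\Pi$ proved in [7,10]. In general, we have the following characterization.

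**Theorem 4.1.** *Let $\mathbb K$ be a symmetric cone and $\mathcal B\subseteq\mathcal H$ a nonempty bounded set. The following are equivalent.*

(a) *$\mathcal B$ is almost order bounded.*

(b) *For every $x\in\mathcal H$, uniformly in $k\in\mathcal B$ and $W\in\mathcal V(x+tk)$ as $t\downarrow0$,*

$$\Pi(x+tk)-\Pi(x)-tWk=o(t)\tag{14}$$

*and*

$$\Pi(x+tk)-\Pi(x)-t\,\delta^+\Pi(x;k)=o(t).\tag{15}$$

(c) *For every $x\in\mathcal H$, (15) holds uniformly in $k\in\mathcal B$.*

**Proof.** Choose $\beta>0$ with $\mathcal B\subseteq\beta\mathbb B$. The implication (b)⇒(c) is trivial.

(a)⇒(b). Fix $x\in\mathcal H$ and $\varepsilon>0$, and choose $a\in\mathbb K$ with $\mathcal B\subseteq[-a,a]+\varepsilon\mathbb B$. Write $E:=E_x$ and $P:=P_{|x|}$, and consider the convex sets

$$C_n:=\{\gamma|x|\mid\gamma\in\mathcal S,\ \|\gamma\|\le n\}\subseteq\ker E.$$

We claim that, for some $n$,

$$\operatorname{dist}((I-E)k,C_n)\le\varepsilon\qquad\forall k\in[-a,a].\tag{16}$$

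Otherwise, separation in $\ker E$ provides $k_n\in[-a,a]$ and unit vectors $z_n\in\ker E$ such that

$$\|a\|\ge\langle k_n,z_n\rangle\ge\varepsilon+\langle n\sigma_{z_n}|x|,z_n\rangle=\varepsilon+n\langle|x|,|z_n|\rangle.$$

Thus $\langle|x|,|z_n|\rangle\to0$. Along a subsequence, $|z_n|$ converges weakly to some $c\in|x|^\perp$ with $\|c\|\le1$.

For $\lambda>1$, the operator

$$G:=e^{(\log\lambda)(P-E)}=\lambda P+(I-P-E)+\lambda^{-1}E$$

preserves $\mathbb K$, and $z_n=Gz_n-(\lambda-1)Pz_n$. Lemma 2.1(b),(c) gives

$$\varepsilon\le\langle k_n,z_n\rangle\le\big\langle a,(G+(\lambda-1)P)|z_n|\big\rangle\longrightarrow\lambda^{-1}\langle a,c\rangle\le\|a\|/\lambda.$$

This is false for large $\lambda$, so (16) holds.

Using $t\gamma$ in (8), we deduce that $\omega_x(tk)\le2\varepsilon t+n\beta t^2$ for all $k\in\mathcal B$ and $0<t\le1/n$. Since $\varepsilon$ was arbitrary,

$$\sup_{k\in\mathcal B}\omega_x(tk)=o(t).\tag{17}$$

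Propositions 3.2 and 4.1 now give (b).

(c)⇒(a). We use a category argument modeled on the classical proof of the Vitali–Hahn–Saks theorem.

*Step 1: choice of the order bound.* For $b\in\mathbb K$, (4) gives $V(b)=I-Q_b$ and $V(-b)=0$. Hence, by (9),

$$Q_bk=k-\delta^+\Pi(b;k)+\delta^+\Pi(-b;k).$$

By (c), the mapping $w\mapsto(Q_{w_+}|_{\mathcal B},\,Q_{w_-}|_{\mathcal B})$ from $\mathcal H$ to $\ell^\infty(\mathcal B;\mathcal H)^2$ is a pointwise limit of continuous mappings, obtained by replacing the directional derivatives by difference quotients with step $1/n$. By Baire's theorem it has a point of continuity $w_0$. Put $a:=|w_0|$.

Given $\varepsilon>0$, choose $\rho>0$ so that

$$\|(Q_{w_\pm}-Q_{w'_\pm})k\|\le\varepsilon\quad\text{whenever }k\in\mathcal B,\ \|w-w_0\|<\rho,\ \|w'-w_0\|<\rho.\tag{18}$$

*Step 2.* We show that, for $c\in\mathbb K$,

$$2\|(I-Q_c)a\|^2<\rho^2\quad\Longrightarrow\quad\|(I-Q_c)k\|\le2\varepsilon\quad\forall k\in\mathcal B.\tag{19}$$

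Let $w:=Q_cw_0$. By Lemma 2.1(a),

$$\|w_0-w\|^2\le2\langle D_cw_0,w_0\rangle=2\langle D_ca,a\rangle\le2\|(I-Q_c)a\|^2<\rho^2.$$

By Lemma 2.2, the vectors $w_+,w_-,c$ are mutually orthogonal. Thus $(w\pm tc)_\pm=w_\pm+tc$ for $t>0$. Applying (18) with $w'=w\pm tc$ and small $t$, and using Lemma 2.3, we get $\|Q_{w_\pm}(I-Q_c)k\|\le\varepsilon$. Lemma 2.3 also gives

$$I-Q_c=Q_{w_+}(I-Q_c)+(I-Q_{w_+})Q_{w_-}(I-Q_c),$$

and (19) follows.

*Step 3.* Choose $\eta>0$ with $\beta\eta\|a\|\le\varepsilon$, and then $n$ with $2\beta/(n\eta)\le\rho^2$. We prove that

$$\mathcal B\subseteq[-na,na]+3\varepsilon\mathbb B.\tag{20}$$

The formula $\varphi(z):=\inf\{\langle a,b\rangle\mid b\succeq\pm z\}$ defines a seminorm with $\varphi(z)\le\|a\|\,\|z\|$. If $\langle l,\cdot\rangle\le\varphi$, then $|\langle l,b\rangle|\le\langle a,b\rangle$ for all $b\in\mathbb K$, so $l\in[-a,a]$. By the Hahn–Banach theorem, $\varphi(z)\le\sup_{l\in[-a,a]}\langle l,z\rangle$.

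If (20) fails, separation therefore gives $k\in\mathcal B$ and a unit vector $z$ with

$$\langle k,z\rangle>3\varepsilon+n\varphi(z).\tag{21}$$

In particular, there is $b\succeq\pm z$ with $\langle a,b\rangle<\beta/n$, and necessarily $b\in\mathbb K$. Put

$$c:=(b-\eta a)_+,\qquad c':=(b-\eta a)_-,\qquad m:=b-c=\eta a-c'.$$

Then

$$\eta\langle a,b\rangle=\langle m+c',m+c\rangle=\|m\|^2+\eta\langle a,c\rangle+\langle b,c'\rangle\ge\|m\|^2.$$

Since $Q_cc'=c'$, we have $\eta(I-Q_c)a=(I-Q_c)m$. Hence $2\|(I-Q_c)a\|^2\le2\langle a,b\rangle/\eta<\rho^2$, and (19) applies.

On the other hand, $Q_cb=\eta Q_ca-c'$, so $\eta Q_ca\succeq Q_cb\succeq\pm Q_cz$. By Lemma 2.1(c), $\|Q_cz\|\le\eta\|a\|$. Consequently,

$$\langle k,z\rangle=\langle(I-Q_c)k,z\rangle+\langle k,Q_cz\rangle\le2\varepsilon+\beta\eta\|a\|\le3\varepsilon,$$

contradicting (21). This proves (20), and hence (a). □

As in the theory of Banach lattices [16], we call $J\in L(X,\mathcal H)$ *semicompact* if it maps the unit ball of the Banach space $X$ onto an almost order bounded set. Theorem 4.1 and Lemma 2.4 give the following at once.

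**Corollary 4.1.** *The mapping $\xi\mapsto\Pi(x+J\xi)$ is s-semismooth on $X$ for every $x\in\mathcal H$ if and only if $J$ is semicompact. In that case, every selection of $\xi\mapsto\mathcal V(x+J\xi)J$ is a slanting function.*

Every compact operator is semicompact, since a finite set $\{k_i\}$ lies in $[-a,a]$ with $a=\sum_i|k_i|$. For the cone of positive Hilbert–Schmidt operators the two notions coincide. Indeed, each element of $[-a,a]$ has the form $a^{1/2}va^{1/2}$ with a contraction $v$, and finite-rank approximation of $a^{1/2}$ in the Schatten $4$-norm shows that $[-a,a]$ is compact. For a finite trace and $p>2$, truncation shows that the inclusion $L^p\subseteq L^2$ is semicompact. This is the norm gap.

When $J=I$ and the interior of $\mathbb K$ is empty, no other choice of slanting function can help.

**Corollary 4.2.** *If $\operatorname{int}\mathbb K\ne\emptyset$, then $\Pi:\mathcal H\to\mathcal H$ is s-semismooth everywhere. Otherwise, $\Pi$ has no slanting function in any nonempty open set.*

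**Proof.** If $a$ is an interior point, then $\mathbb B\subseteq[-na,na]$ for some $n$, and Corollary 4.1 applies.

Conversely, let $\Pi^\circ$ be a slanting function in a nonempty open set $U$. The sets

$$U_n:=\Big\{x\in U\ \Big|\ \|\Pi(y)-\Pi(x)-\Pi^\circ(y)(y-x)\|\le\tfrac14\|y-x\|\ \text{ for all }y\in U\text{ with }\|y-x\|<\tfrac1n\Big\}$$

are closed in $U$ and cover it. Hence one of them has an interior point $y$. For some $t>0$ and all unit vectors $k\in\mathbb K$, we may take $x=y\pm tk$ and add the two remainders. This gives

$$\|\Delta\|\le t/2,\qquad\text{where }\Delta:=\Pi(y+tk)+\Pi(y-tk)-2\Pi(y).$$

But $\Delta\succeq y+tk-2y_+=tk-|y|$. Pairing with $k$ yields $\langle|y|,k\rangle\ge t/2$. By self-duality, $|y|+\frac t2\mathbb B\subseteq\mathbb K$. □

It is asked in [1, Section 5] whether Lipschitz continuity implies slant differentiability in a neighborhood. A negative answer already follows from the finite-dimensional results of [17]. Corollary 4.2 shows that the implication fails for the projection onto every symmetric cone with empty interior.

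## 5. *S*-semismooth properties of $f^{\mathcal M}$

In this section we pass to general scalar functions and to rates. Let $\mathcal M$ be a von Neumann algebra on a separable Hilbert space, with a faithful normal trace satisfying $\tau(1)=1$. Matrices of any size with the normalized trace are included. Write $L^p$ for the self-adjoint part of $L^p(\mathcal M,\tau)$, where $\|z\|_p=\tau(|z|^p)^{1/p}$. We use Hölder's inequality and the basic properties of distribution functions from [18].

Let $f:\mathbb R\to\mathbb R$ be Lipschitz, and define $f^{\mathcal M}(x):=f(x)$ by the spectral theorem. If the left derivative $f'_-$ exists everywhere, put

$$f^{[1]}(\lambda,\mu):=\frac{f(\lambda)-f(\mu)}{\lambda-\mu}\quad(\lambda\ne\mu),\qquad f^{[1]}(\lambda,\lambda):=f'_-(\lambda).$$

Let $V_f(y)$ be the operator on $L^2(\mathcal M,\tau)$ obtained by applying $f^{[1]}$ to the commuting operators of left and right multiplication by $y$. For matrices, it multiplies the $(i,j)$ entry in an eigenbasis of $y$ by $f^{[1]}(\lambda_i,\lambda_j)$.

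We need the theorem of Potapov and Sukochev [14, Theorem 7], together with the perturbation formula recalled in [15, Theorem 3.1]. For $1<p<\infty$ there is $c_p$, depending only on $p$, such that

$$\|f(y)-f(x)\|_p\le c_p\operatorname{Lip}(f)\|y-x\|_p,\qquad\|V_f(y)z\|_p\le c_p\operatorname{Lip}(f)\|z\|_p\tag{22}$$

for all self-adjoint $x,y$ affiliated with $\mathcal M$. In particular, $V_f(y)$ extends to $L^p(\mathcal M,\tau)$. The symbol in [14] vanishes on the diagonal. Our diagonal adds $f'_-(y)$ times the conditional expectation onto the relative commutant of $y$, a term of norm at most $\operatorname{Lip}(f)$.

For $f(t)=t_+$, write $V(y):=V_f(y)$. Its symbol is $(\lambda_++\mu_+)/(|\lambda|+|\mu|)$, with value $0$ at the origin. Therefore, for $y\in L^q$ with $1<q<\infty$,

$$V(y)(|y|z+z|y|)=y_+z+zy_+\qquad\forall z\in\mathcal M.\tag{23}$$

For unbounded $y$, this follows by compressing $z$ with $1_{[-n,n]}(y)$ and letting $n\to\infty$. If $y\in L^2$, the notation agrees with (4). Indeed, both operators vanish on $\operatorname{ran}E_y$ and agree on the vectors $|y|z+z|y|$ with $z=z^*\in\mathcal M$. These vectors are dense in $\ker E_y$ by the proof of Lemma 2.2, since they include all $\sigma_w|y|$.

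**Proposition 5.1.** *Let $1<q<p<\infty$ and $x\in L^q$. For $h\in L^p$ and $t>0$, put*

$$R(h):=(x+h)_+-x_+-V(x+h)h,\qquad m(t):=\tau\big(1_{(0,t]}(|x|)\big).$$

(a) *$\|R(h)\|_q=o(\|h\|_p)$.*

(b) *Suppose that $m(t)\le\kappa t^\nu$ for all $t>0$, where $\kappa,\nu>0$, and that $\theta:=\dfrac{\nu(p-q)}{q(p+\nu)}\ne1$. Then*

$$\|R(h)\|_q\le C\|h\|_p^{1+\min\{\theta,1\}}\qquad\forall h\in L^p,$$

*where $C$ depends only on $p,q,\kappa,\nu$. In general, the exponent cannot be improved.*

(c) *If $m(t)=0$ for some $t>0$, then $\|R(h)\|_q\le C_q\|h\|_{2q}^2/t$ for all $h\in L^{2q}$, where $C_q$ depends only on $q$.*

The function $m$ does not count the kernel of $x$, which is unrestricted. In the commutative setting, the exponent $\theta$ goes back to Ulbrich [12].

**Proof.** Let $1/s=1/q-1/p$. Put $y:=x+h$, $V:=V(y)$, $u:=y_+-x_+$ and $v:=y_--x_-$. Denote by $e_+,e_0,e_-$ the spectral projections of $x$ for $(0,\infty)$, $\{0\}$ and $(-\infty,0)$, and set

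$$P:=1_{(0,\infty)}(y),\qquad N:=1-P,\qquad A:=e_-P,\qquad B:=e_+N.$$

The contractions $A$ and $B$ replace the sets on which a function changes sign. Since $PN=0$,

$$Z:=Pe_0N=-(PB+A^*N).$$

We derive an exact expression for $R=R(h)=Vx-x_+$. The operator $V$ preserves the four blocks determined by $P$ and $N$. It is the identity on the $PP$ block and zero on the $NN$ block. From $x_-P=-vP$ and $x_+N=-uN$, we get

$$PRP=-Px_-P=A^*vP,\qquad NRN=-Nx_+N=B^*uN.\tag{24}$$

For bounded $z=PzN$, (23) reads

$$(I-V)(y_+z)=V(zy_-).\tag{25}$$

Substituting $x=y-h$ gives $Px_+N=y_+PB-PhB$ and $Px_-N=A^*Ny_-+A^*hN$. Hence, by (25),

$$PRN=-(I-V)(Px_+N)-V(Px_-N)=(I-V)(PhB+y_+Z)-V(A^*hN).$$

It remains to extract a factor $h$ from the term $y_+Z$, which comes from the kernel of $x$. Since $e_0^2=e_0$, we have $Z=Pe_0Z+Ze_0N$. Also, $y_+e_0=Phe_0$ and $e_0y_-=-e_0hN$. Applying (25) to $Ze_0N$, we arrive at

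$$PRN=(I-V)\big(Ph(B+e_0Z)\big)-V\big((A^*+Ze_0)hN\big).\tag{26}$$

The remaining block is the adjoint of this one. Now (22), (24), (26) and Hölder's inequality yield

$$\|R\|_q\le C_{p,q}\,\|h\|_p\,(\|A\|_s+\|B\|_s).\tag{27}$$

We estimate $A$; the argument for $B$ is the same. For $t>0$, write $A=1_{[-t,0)}(x)P+A'$. The first summand has support of trace at most $m(t)$. The second equals $\psi(x)x_-P=-\psi(x)vP$, where $\psi(\lambda)=|\lambda|^{-1}1_{(-\infty,-t)}(\lambda)$. Thus $\|A'\|_p\le c_p\|h\|_p/t$. Taking $p=s=2q$ proves (c).

In general, the distribution function $d_A(\lambda):=\tau(1_{(\lambda,\infty)}(|A|))$ satisfies

$$d_A(\lambda)\le m(t)+\Big(\frac{c_p\|h\|_p}{\lambda t}\Big)^p,\qquad\|A\|_s^s=\int_0^1s\lambda^{s-1}d_A(\lambda)\,d\lambda.$$

Since $d_A\le1$ and $m(t)\to0$ as $t\downarrow0$, dominated convergence gives $\|A\|_s\to0$ as $\|h\|_p\to0$. This proves (a).

For (b), choose $t=(\|h\|_p/\lambda)^{p/(p+\nu)}$ to obtain

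$$d_A(\lambda)\le\min\{1,\,C(\|h\|_p/\lambda)^{\theta s}\}.$$

Integration gives $\|A\|_s\le C\|h\|_p^{\min\{\theta,1\}}$, and (27) proves the estimate.

For sharpness, first take $\mathcal M=L^\infty(0,1)$, $x(\xi)=\xi^{1/\nu}$ and $h=-2t\,1_{\{x\le t\}}$ with $0<t<1$. Then $R=-x1_{\{x\le t\}}$, and $\|R\|_q$ is a positive constant times $\|h\|_p^{1+\theta}$. Next, take the $2\times2$ matrices $x=\operatorname{diag}(1,-1)$ and $h=\begin{pmatrix}0&t\\t&0\end{pmatrix}$. Then $R=\frac12\big((1+t^2)^{-1/2}-1\big)1$, which has order $t^2$. □

**Lemma 5.1.** *For $1<q<p<\infty$, the mapping $x\mapsto x_+$ is B-differentiable from $L^p$ to $L^q$ at every point.*

**Proof.** Let $e_0:=1_{\{0\}}(x)$ and

$$\Delta(h):=(x+h)_+-x_+-V(x)h-(e_0he_0)_+.$$

It suffices to show that $\|\Delta(h)\|_q=o(\|h\|_p)$. Fix $n,L>0$, and put $t:=\|h\|_p$ and $k:=h1_{[-nt,nt]}(h)$. Then $\|k\|_\infty\le nt$ and $\|h-k\|_q\le n^{1-p/q}t$. Define

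$$k_0:=e_0ke_0,\qquad c:=\int_0^Le^{-\lambda|x|}ke^{-\lambda|x|}\,d\lambda,\qquad r:=e^{-L|x|}ke^{-L|x|}-k_0.$$

We have

$$|x|c+c|x|=k-k_0-r,\qquad\|c\|_\infty\le Lnt,\qquad\|r\|_q\le2nt\,\|e^{-L|x|}-e_0\|_q.$$

The positive operators $a:=e^c(x_++(k_0)_+)e^c$ and $b:=e^{-c}(x_-+(k_0)_-)e^{-c}$ satisfy $ab=0$, so $(a-b)_+=a$. Expanding the exponentials and using (23), we obtain in $L^q$, for fixed $n$ and $L$,

$$a-b=x+k-r+O(t^2),\qquad a=x_++V(x)(k-r)+(k_0)_++O(t^2).$$

By (22), $\|\Delta(k)\|_q\le C_q\|r\|_q+O(t^2)$, and $\Delta$ is Lipschitz on $L^q$. Hence

$$\limsup_{\|h\|_p\to0}\frac{\|\Delta(h)\|_q}{\|h\|_p}\le C_q\big(n^{1-p/q}+n\|e^{-L|x|}-e_0\|_q\big).$$

Let $L\to\infty$ and then $n\to\infty$. □

**Theorem 5.1.** *Let $\tau(1)=1$, let $1\le q<p\le\infty$, and let $f:\mathbb R\to\mathbb R$ be Lipschitz. Then $f^{\mathcal M}:L^p\to L^q$ is s-semismooth at every point if and only if $f$ is s-semismooth at every point. In that case, $V_f$ is a slanting function in $L^p$.*

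**Proof.** (⇒) We have $f(t)=\tau(f^{\mathcal M}(t1))$. Both properties in Lemma 2.4 are preserved under composition with bounded linear mappings.

(⇐) Since $\tau$ is finite, we may shrink the gap and assume $1<q<p<\infty$. If $f^\circ$ is a local slanting function for $f$, then

$$f^\circ(\lambda)-\frac{f(\lambda)-f(t)}{\lambda-t}\to0\qquad\text{as }\lambda\to t.$$

Thus $f^\circ$ has the one-sided limits $f'_\pm(t)$ at every $t$ in its domain. It follows that $f'_-$ is left-continuous and has right limits. On each interval $(-n,n]$, it is therefore a uniform limit of left-continuous step functions.

Given $\varepsilon>0$ and $n$, we can accordingly write $f=f_1+f_2+f_3$, where:

- $f_1$ is a constant plus a finite linear combination of functions $(t-\lambda)_+$;
- $\operatorname{Lip}(f_2)\le\varepsilon$;
- $f_3(t)=\int_0^tf'_-(\lambda)1_{\{|\lambda|>n\}}\,d\lambda$, which vanishes on $[-n,n]$.

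By Proposition 5.1(a) and Lemma 5.1, $f_1^{\mathcal M}$ is B-differentiable and has the slanting function $V_{f_1}$.

Fix $x\in L^p$, and let $y=x+h$ with $\|h\|_p\le1$. The spectral projections of $x$ and $y$ for $\{|\lambda|\ge n\}$ have trace at most $\rho_n:=((\|x\|_p+1)/n)^p$. Since $f_3^{[1]}=0$ on $(-n,n)^2$, both $f_3(y)-f_3(x)$ and $V_{f_3}(y)h$ have supports of trace at most $2\rho_n$. Their $L^q$-norms are thus at most $(2\rho_n)^{1/q-1/p}$ times their $L^p$-norms. For large $n$ and $g:=f-f_1$, (22) gives

$$\|g(y)-g(x)\|_q+\|V_g(y)h\|_q\le(2c_p+1)\,\varepsilon\,\|h\|_p\qquad\text{for }\|h\|_p\le1.\tag{28}$$

As $\varepsilon$ is arbitrary, $V_f$ is a slanting function for $f^{\mathcal M}$.

Finally, the quotients $(f_1(x+th)-f_1(x))/t$ converge in $L^q$ as $t\downarrow0$, uniformly for $\|h\|_p\le1$. By (28), the corresponding quotients for $f$ are uniformly Cauchy. Hence $f^{\mathcal M}$ is B-differentiable at $x$, and Lemma 2.4 completes the proof. □

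## 6. Newton's method for $\mathrm{CP}(\mathbb K,T)$

We return to an arbitrary symmetric cone. Let $\bar x$ solve (2), and let $T$ be continuously Fréchet differentiable near $\bar x$. Fix $\alpha>0$ and put $\Psi:=I-\alpha T$. The semismooth Newton iteration is

$$\big(I-W_j\Psi'(x_j)\big)(x_{j+1}-x_j)=\Pi(\Psi(x_j))-x_j,\qquad W_j\in\mathcal V(\Psi(x_j)).\tag{29}$$

Write $\bar y:=\Psi(\bar x)$, $J:=\Psi'(\bar x)$, $V:=V(\bar y)$ and $E:=E_{\bar y}$.

**Theorem 6.1.** *Suppose that one of the following holds.*

(a) *$J$ is semicompact, and $\langle T'(\bar x)d,d\rangle\ge\mu\|d\|^2$ for some $\mu>0$ and all $d\in\mathcal H$.*

(b) *$J$ is compact, and*

$$\alpha\langle T'(\bar x)d,d\rangle+\langle Vw,w-Vw\rangle>0\tag{30}$$

*whenever $d=Vw+d_0\ne0$ with $w\in\ker E$ and $d_0\in\operatorname{ran}E$.*

*Then, for every $x_0$ sufficiently close to $\bar x$ and every choice of the $W_j$, iteration (29) is well defined and converges Q-superlinearly to $\bar x$.*

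For the semidefinite matrix cone, (30) is the strong second-order sufficient condition of [19], and its second summand is the curvature term.

**Proof.** We first show that the operators $I-WJ$ have uniformly bounded inverses for $W\in\mathcal V(y)$ and $y$ near $\bar y$.

Case (a). Let $0\le W\le I$, $L:=\alpha T'(\bar x)=I-J$ and $r:=d-WJd$. Then

$$0\le\langle WJd,(I-W)Jd\rangle=\langle d-r,r-Ld\rangle,$$

so

$$\alpha\mu\|d\|\le(1+\|L\|)\,\|(I-WJ)d\|.\tag{31}$$

The same estimate holds with $tW$ in place of $W$ for $0\le t\le1$. The method of continuity shows that $I-WJ$ is invertible.

Case (b). By the Fredholm alternative, a uniform lower bound suffices. If there is none, we find $y_n\to\bar y$, $W_n\in\mathcal V(y_n)$ and unit vectors $d_n\rightharpoonup d$ with $d_n-W_nJd_n\to0$. Write $Jd=w+w_0$ with $w\in\ker E$ and $w_0\in\operatorname{ran}E$. By compactness and (7), $W_nw_0\rightharpoonup d_0:=d-Vw$. For $z\in\ker E$,

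$$\langle d_0,z\rangle=\lim_n\langle w_0,W_nz\rangle=\langle w_0,Vz\rangle=0,$$

so $d_0\in\operatorname{ran}E$. From $\|W_nw_0\|^2\le\langle W_nw_0,w_0\rangle$, we get $\|d_0\|^2\le\langle d_0,w_0\rangle$. Therefore

$$\alpha\langle T'(\bar x)d,d\rangle=\langle Vw-w,Vw\rangle+\langle d_0-w_0,d_0\rangle\le-\langle Vw,w-Vw\rangle.$$

Condition (30) forces $d=0$. Then $Jd_n\to0$ and hence $d_n\to0$, a contradiction.

In both cases, continuity of $\Psi'$ shows that the operators on the left of (29) have uniformly bounded inverses for $x_j$ near $\bar x$. Put $\xi:=x_j-\bar x$ and $h:=\Psi(x_j)-\bar y=J\xi+o(\|\xi\|)$. Since $\bar x=\Pi(\bar y)$,

$$\big(I-W_j\Psi'(x_j)\big)(x_{j+1}-\bar x)=\big[\Pi(\bar y+h)-\Pi(\bar y)-W_jh\big]+W_j\big(h-\Psi'(x_j)\xi\big).\tag{32}$$

The last term is $o(\|\xi\|)$. By (12), the bracket has norm at most $46\,\omega_{\bar y}(J\xi)+92\|h-J\xi\|$, which is $o(\|\xi\|)$ by (17). Thus $\|x_{j+1}-\bar x\|=o(\|x_j-\bar x\|)$, uniformly in $W_j$, and the assertion follows by induction. □

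For example, consider minimizing $\frac12\|Ax-b\|^2+\frac1{2\alpha}\|x\|^2$ over the positive Hilbert–Schmidt operators, where $A$ is a compact linear mapping into a Hilbert space. Here $J=-\alpha A^*A$, so Theorem 6.1(a) applies for every $b$ and every $\alpha>0$, with no assumption on the rank or the spectrum of the solution.

**Corollary 6.1.** *In the setting of Section 5, let $\mathcal H=L^2$, and let $T$ be affine with $\langle T'd,d\rangle\ge\mu\|d\|_2^2$ for some $\mu>0$. Suppose that $J:L^2\to L^p$ is bounded for some $2<p<\infty$, and that $\bar y$ satisfies the hypotheses of Proposition 5.1(b) with $q=2$. Then iteration (29) with $W_j=V(\Psi(x_j))$ satisfies*

$$\|x_{j+1}-\bar x\|_2\le C\,\|x_j-\bar x\|_2^{1+\min\{\theta,1\}},$$

*where $C$ depends only on $p$, $\kappa$, $\nu$, $\alpha\mu$ and $\|J\|_{L^2\to L^p}$.*

**Proof.** The last term of (32) vanishes. Apply (31) and Proposition 5.1(b) with $h=J\xi$. □

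In particular, for a family of semidefinite complementarity problems that satisfies these hypotheses with common constants, the order and radius of convergence given by Corollary 6.1 do not depend on the size of the matrices.
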